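# Convex sets and convex hulls defined by multiple Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's multidistance projection algorithm replaces ordinary relaxation by a 'generalized convex combination', determined by a Bregman function $f$ and a dominating function $h$. Ordinary relaxation respects every convex constraint. We ask which constraints the generalized operation respects, that is, what its convex sets and convex hulls are. We assume that $f$ and $h-f$ are differentiable and strictly convex and that $\nabla h$ maps their zone onto $R^J$.

When $f$ and $h-f$ are real analytic, with positive-definite Hessians, we obtain a dichotomy. If the distances are direct sums of one-dimensional pieces and of proportional pieces, then every point has arbitrarily small convex neighbourhoods. In every other case, almost no point does. The theorem holds for any finite number of distances dominated by one $h$. It fails if either analyticity or the surjectivity of $\nabla h$ is dropped.

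The loss of convex sets can be complete. Let $J\geqslant3$ and let $h$ be the negative Fermi–Dirac entropy of a box. For almost every strictly dominated positive-definite quadratic $f$, the repeated combinations of any two distinct points are dense in the box. For such pairs, relaxation with bounded delays can fail to converge even when the operator being relaxed is the identity.

## 1. Introduction

Many iterative methods for inverse problems are built from two operations. One is projection onto a convex set. The other is relaxation, in which the projected point is averaged with the current one. Bregman [4] generalized the first operation, using the distance

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$$

of a convex function $f$. Censor and Elfving [6] gave a simultaneous algorithm in which each set $C_i$ has its own function $f_i$. To do the same in a sequential algorithm, Byrne [5] generalized the second operation as well. Given $h$ with $D_h\geqslant D_f$, his *$f,h$-generalized convex combination* of $y$ and $z$ is the point $x=C(y,z)$ for which

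$$\nabla h(x)=\nabla h(z)-\nabla f(z)+\nabla f(y). \tag{1.1}$$

A step of his 'multidistance successive generalized projection' (MSGP) algorithm applies (1.1) with $f=f_i$, with $z$ the current iterate and with $y$ its $f_i$-projection onto $C_i$.

A notion of convex combination carries with it a notion of convex set. We call a closed set $K$ *$f,h$-convex* if $C(y,z)\in K$ whenever $y,z\in K$. These are the constraints that relaxation cannot destroy: if the current image and its projection both satisfy such a constraint, so does the next image. In the following examples such sets are plentiful.

**Example 1.** *Let $f=\lambda h$, with $0<\lambda<1$. Then (1.1) is an ordinary convex combination in the variable $\nabla h(x)$, and $K$ is $f,h$-convex whenever $\nabla h(K)$ is closed and convex.*

**Example 2.** *Let $f$ and $h$ be separable, as they are for the multiplicative algebraic reconstruction technique in [5]. Each entry of $C(y,z)$ lies between the corresponding entries of $y$ and $z$, so every closed box is $f,h$-convex.*

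**Example 3.** *Let $h(x)=\frac12\|x\|^2$ and $f(x)=\frac{\gamma}{2}\|Ax\|^2$, with $\gamma\|A\|^2<1$. This is the pair used in [5] for the split-feasibility problem. It is separable in a basis of eigenvectors of $A^TA$, so the boxes aligned with that basis are $f,h$-convex.*

In each example small sets have small hulls, which is perhaps the least that one expects of a convexity. It is natural to ask for which distances this is true. To our knowledge, the question has not been considered before.

Our main result, theorem 5.1, answers it for real-analytic functions such that $f$ and $h-f$ have positive-definite Hessians and $\nabla h$ is onto $R^J$. Up to a linear change of variables, the only possibilities are direct sums of examples 1 and 2. It is enough that small convex neighbourhoods exist at a set of points of positive measure, and any finite number of functions $f_i$ may be used.

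Outside this class there may be no convex sets other than the trivial ones. In [5], upper and lower bounds on the pixels are imposed by taking for $h$ a Fermi–Dirac function. We combine that $h$ with the quadratic $f$ of example 3. Theorem 6.1 says that, for $J\geqslant3$ and almost every permitted matrix $\gamma A^TA$, the hull of any two distinct images is the whole box. Thus every image within the bounds can be approximated by relaxation alone, starting from two images as close together as we like.

In the next section we fix our assumptions and describe earlier work, the closest of which concerns conservation laws. We then describe the $f,h$-convex sets, first without smoothness and then with it, and prove the two theorems. We close with an application to relaxation with delays. Some standard facts are collected in the appendix.

## 2. Background

Throughout, the zone $S$ is a nonempty open convex subset of $R^J$, and $g=h-f$. Since $D_h-D_f=D_g$, the inequality $D_h\geqslant D_f$ says that $g$ is convex. This condition is now familiar as relative smoothness; see Bauschke *et al* [1]. We use its strict form, which can always be arranged by replacing $f$ with $\theta f$, $0<\theta<1$.

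**Definition 2.1.** *The pair $(f,h)$ is admissible if $f$ and $g$ are differentiable and strictly convex on $S$ and $\nabla h(S)=R^J$. An admissible pair is smooth if $f$ and $g$ are $C^\infty$ with positive-definite Hessians. A smooth pair is analytic if $f$ and $g$ are real analytic.*

The condition $\nabla h(S)=R^J$ holds for the Euclidean, Shannon and Fermi–Dirac functions used as $h$ in [5]. For an admissible pair, $\nabla h$ is a homeomorphism of $S$ onto $R^J$. Hence (1.1) defines a continuous map $C:S\times S\to S$, with $C(y,y)=y$.

We shall need Byrne's Pythagorean identity [5, proposition 3.1]. For $w,y,z\in S$ and $x=C(y,z)$, it reads

$$D_f(w,y)+D_g(w,z)=D_h(w,x)+\Delta(y,z), \tag{2.1}$$

where $\Delta(y,z)=D_f(x,y)+D_g(x,z)$. Indeed, the left side differs from $h(w)$ by an affine function of $w$, and its gradient vanishes at $w=x$. The function $\Delta$ is continuous, and is positive unless $y=z$.

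**Definition 2.2.** *A set $K\subseteq S$ is $f,h$-convex if it is closed in $S$ and $C(K\times K)\subseteq K$. It is convex for a family $(f_i,h)$, $i=1,\dots,I$, if it is $f_i,h$-convex for each $i$. The hull of a set is the smallest such $K$ containing it. A point $x$ is a point of local convexity if every neighbourhood of $x$ contains such a $K$ with $x$ in its interior.*

By continuity, the hull is the closure in $S$ of the set of points obtained by finitely many combinations.

For $J=1$, the operation $C$ is a generalized weighted quasi-arithmetic mean in the sense of Matkowski [14], and the convex sets are intervals. The iteration of vector-valued Bregman means towards a consensus has been studied by Soklakov [18].

For $J>1$, the relevant literature appears after a change of variable. Put

$$\xi=\nabla h(x),\qquad \Phi=\nabla f\circ(\nabla h)^{-1}.$$

With $\eta=\nabla h(y)$ and $\zeta=\nabla h(z)$, the combination becomes

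$$(\eta,\zeta)\mapsto\zeta-\Phi(\zeta)+\Phi(\eta). \tag{2.2}$$

This is the upwind difference scheme for the system of conservation laws $\partial_t\xi+\partial_s\Phi(\xi)=0$. The system has the symmetric form of Godunov [11], the conjugate function $h^*$ is a convex entropy, and domination is the Courant–Friedrichs–Lewy condition. Our convex sets correspond to the invariant regions of the scheme.

For regions with piecewise smooth boundary, Chueh *et al* [7] and Hoff [13] showed that invariance for such systems comes down to two conditions: the region is convex, and its normals are left eigenvectors of the Jacobian of $\Phi$. Frid [10] developed the corresponding theory for difference schemes; see [20] for a recent survey. The second condition is known to be overdetermined for three or more equations. Small invariant regions exist for the systems of Temple [19], whose characteristic hypersurfaces are hyperplanes; see also Serre [17].

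Proposition 3.1 and section 4 adapt these ideas to arbitrary closed sets and to repeated eigenvalues, and we regard them as tools. Temple's condition is local and has many nonseparable solutions. The point of theorem 5.1 is that none of them survives globally among analytic pairs, even when eigenvalues are allowed to collide. The point of theorem 6.1 is that, for a specific family of distances, it excludes every proper subset with more than one point, whatever its dimension or regularity.

## 3. Sets closed under the generalized convex combination

In this section $(f,h)$ is any admissible pair.

**Proposition 3.1.** *If $K$ is $f,h$-convex, then $\Omega=\nabla h(K)$ is closed and convex in the ordinary sense.*

**Proof.** The set $\Omega$ is closed, so it suffices to show that it contains midpoints. Let $y^0,z^0\in K$, and define $w$ by $2\nabla h(w)=\nabla h(y^0)+\nabla h(z^0)$. Put

$$y^{k+1}=C(y^k,z^k),\qquad z^{k+1}=C(z^k,y^k).$$

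By (1.1), $\nabla h(y^k)+\nabla h(z^k)=2\nabla h(w)$ for all $k$. By (2.1), the quantity $D_h(w,y^k)+D_h(w,z^k)$ decreases at each step by $\Delta(y^k,z^k)+\Delta(z^k,y^k)$. Therefore $\Delta(y^k,z^k)\to0$ and, by lemma A.1, the pairs $(y^k,z^k)$ have a cluster point $(y,z)\in K\times K$. Then $\Delta(y,z)=0$, so $y=z=w$. □

When the zone is the whole space, the $f,h$-convex sets are exactly those on which two projections agree. The projections are taken in the second argument of the distance. For $f=g$ the next theorem reduces to a result on Chebyshev sets due to Bauschke *et al* [2].

**Theorem 3.1.** *Let $S=R^J$ and let $K$ be nonempty and closed. Then $K$ is $f,h$-convex if and only if, for every $w$, each of $D_f(w,\cdot)$ and $D_g(w,\cdot)$ has a unique minimizer over $K$ and the two minimizers coincide.*

**Proof.** Let $K$ be $f,h$-convex. By lemma A.1, $D_h(w,\cdot)$ has a minimizer $p$ over $K$. For $y\in K$ with $y\neq p$, identity (2.1) gives

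$$D_f(w,p)+D_g(w,p)\leqslant D_h(w,C(y,p))<D_f(w,y)+D_g(w,p).$$

So $p$ is the unique minimizer of $D_f(w,\cdot)$. Using $C(p,y)$, we find the same for $D_g(w,\cdot)$.

Conversely, let $P(w)$ be the common minimizer. It is also the unique minimizer of $D_h(w,\cdot)$. By (A.1), $P$ is locally bounded, and by uniqueness it is continuous. The function

$$\varphi(w)=h(w)-D_h(w,P(w))=\max_{p\in K}\{h(p)+\langle\nabla h(p),w-p\rangle\}$$

is convex and has the continuous selection of subgradients $\nabla h(P(w))$. It is therefore differentiable, with all its gradients in $\nabla h(K)$.

Let $y,z\in K$ and $x=C(y,z)$. Then

$$D_h(w,P(w))\leqslant D_f(w,y)+D_g(w,z)=D_h(w,x)+\Delta(y,z),$$

so $\varphi(w)-\langle\nabla h(x),w\rangle$ is bounded below. A differentiable function on $R^J$ that is bounded below has arbitrarily small gradients. Hence $\nabla h(x)$ belongs to the closed set $\nabla h(K)$. □

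## 4. Directions in which a convex set must grow

From now on the pair is smooth, unless we say otherwise, and we work in the variable $\xi=\nabla h(x)$. Let $H$ and $F$ be the Hessians of $h$ and $f$ at $x$, and put

$$\Gamma=H^{-1}=\nabla^2h^*(\xi),\qquad M=\Phi'(\xi)=F\Gamma.$$

The matrix $M$ is self-adjoint for the inner product $\langle\Gamma\cdot,\cdot\rangle$, and its eigenvalues lie in $(0,1)$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues and $\Pi_l$ the spectral projections. Let $E_l$ be the range of $\Pi_l$ and $W_l$ its kernel.

We call $\xi$ *regular* if the number of distinct eigenvalues is constant near $\xi$. On a ball of regular points the $\Pi_l$ are smooth, and they are analytic if the pair is. A *section* of $W_l$ is a smooth vector field $X$ with $\Pi_lX=0$. We write $\partial_X$ for the derivative in the direction $X$, and $[X,Y]=\partial_XY-\partial_YX$.

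In this section $\Omega=\nabla h(K)$, where $K$ is $f,h$-convex. Its tangent and normal cones at $\xi$ are $\mathcal T(\xi)$ and $\mathcal N(\xi)$.

**Lemma 4.1.** *For every $\xi\in\Omega$ and every $l$ we have $M\mathcal T(\xi)\subseteq\mathcal T(\xi)$ and $\Pi_l^T\mathcal N(\xi)\subseteq\mathcal N(\xi)$.*

**Proof.** Let $\xi+a\in\Omega$. Then $\xi+ta\in\Omega$ for $0\leqslant t\leqslant1$. Combining this point with $\xi$ by (2.2), in both orders, gives points

$$\xi+tMa+o(t),\qquad \xi+t(I-M)a+o(t)$$

of $\Omega$. So the closed convex cone $\mathcal T(\xi)$ is invariant under $M$ and $I-M$. It is then invariant under all non-negative combinations of the matrices $M^j(I-M)^k$. By Bernstein approximation of a non-negative continuous function equal to one at $\lambda_l$ and zero at the other eigenvalues, it is invariant under $\Pi_l$. Taking polars completes the proof. □

**Lemma 4.2.** *Suppose that $\Omega$ has interior, and let $\xi$ be a regular boundary point with a unique unit normal $n$. There is an index $l$ such that $\Pi_l^Tu=u$ for every normal $u$ at every boundary point near $\xi$. For sections $X,Y$ of $W_l$, the local flow of $X$ preserves $\partial\Omega$ near $\xi$, and at $\xi$ we have*

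$$\langle n,\partial_XX\rangle\leqslant0,\qquad \langle n,[X,Y]\rangle=0. \tag{4.1}$$

**Proof.** Choose $l$ with $\Pi_l^Tn\neq0$. By lemma 4.1 this vector is a multiple of $n$, so it equals $n$. Unit normals at points tending to $\xi$ tend to $n$. Hence, at points near $\xi$, no nonzero normal is annihilated by $\Pi_l^T$. If $u$ is a normal at such a point, then $u-\Pi_l^Tu$ is also a normal, by lemma 4.1, and so it is zero.

It follows that $X$ is orthogonal to all normals near $\xi$. By lemma A.3, applied to $X$ and $-X$, the local flow preserves $\Omega$ in both directions of time. It therefore preserves $\partial\Omega$.

Let $\sigma$ be the integral curve of $X$ with $\sigma(0)=\xi$. The function $\langle n,\sigma(t)\rangle$ has a maximum at $t=0$, which gives the inequality in (4.1). Following $X$, $Y$, $-X$ and $-Y$ in turn, each for time $t$, leads to a point $\xi+t^2[X,Y]+o(t^2)$ of $\Omega$. Thus $\langle n,[X,Y]\rangle\leqslant0$, and exchanging $X$ and $Y$ gives equality. □

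**Proposition 4.1.** *Let $U$ be an open ball of regular points, let $l$ be any index, and let $X,Y$ be sections of $W_l$ on $U$. Let $Z$ be either of the fields*

$$\Pi_l\,\partial_XX,\qquad \Pi_l[X,Y].$$

*If $\Omega$ has interior, then a forward integral curve of $Z$ in $U$ that starts in $\Omega$ remains in $\Omega$.*

**Proof.** Consider a boundary point in $U$ with a unique unit normal $n$, and let $m$ be the index given by lemma 4.2. If $m\neq l$, then $\langle n,Z\rangle=\langle n,\Pi_mZ\rangle=0$. If $m=l$, then $\langle n,Z\rangle\leqslant0$ by (4.1). By lemma A.2, the inequality extends to all normals at all points of $\Omega\cap U$. Now apply lemma A.3. □

These fields do not depend on $\Omega$. Where one of them is nonzero, convex neighbourhoods cannot be small.

**Corollary 4.1.** *If $x$ is a point of local convexity and $\xi=\nabla h(x)$ is regular, then at $\xi$*

$$\Pi_l\,\partial_XY=0\qquad\text{for all } l \text{ and all sections } X,Y \text{ of } W_l. \tag{4.2}$$

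**Proof.** For each field $Z$ in proposition 4.1, the forward integral curve from $\xi$ lies in arbitrarily small neighbourhoods of $\xi$. So $Z(\xi)=0$. Now use

$$2\partial_XY=\partial_{X+Y}(X+Y)-\partial_XX-\partial_YY+[X,Y].$$

□

## 5. The distances for which small sets have small hulls

### 5.1. The dichotomy

**Definition 5.1.** *The family $(f_i,h)$, $i=1,\dots,I$, splits if, after a linear change of variables, we can write $x=(x_1,\dots,x_r)$ in blocks so that*

$$S=S_1\times\cdots\times S_r,\qquad h(x)=\sum_{l=1}^rh_l(x_l),\qquad f_i(x)=\sum_{l=1}^rf_{il}(x_l),$$

*and each block is of one of two kinds. Either $x_l$ is one-dimensional, or there are constants $\lambda_{il}\in(0,1)$ such that $f_{il}-\lambda_{il}h_l$ is affine for every $i$.*

We have the following theorem.

**Theorem 5.1.** *Let $(f_i,h)$, $i=1,\dots,I$, be analytic pairs, in the sense of definition 2.1, with the same zone $S$. The following are equivalent:*

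*(i) every point of $S$ is a point of local convexity for the family;*

*(ii) the points of local convexity do not form a set of Lebesgue measure zero;*

*(iii) the family splits.*

The main step is the next lemma. Condition (4.2) makes $W_l$ tangent to a foliation by pieces of affine subspaces, and we must show that these are parallel. The idea of following a straight line in a leaf until it would meet its neighbours comes from the cylinder theorem of Hartman and Nirenberg [12]. Here the foliation is known only on a small ball, and eigenvalues may collide outside it. We therefore look for a scalar identity that no longer mentions the eigenspaces.

**Lemma 5.1.** *Let $(f,h)$ be analytic, and suppose that (4.2) holds throughout an open ball $U$ of regular points. Then each $\Pi_l$ is constant on $U$.*

**Proof.** We may assume that there are at least two distinct eigenvalues. Fix $l$ and write $\Pi,E,W$ for $\Pi_l,E_l,W_l$. By (4.2), the derivative of a section of $W$ in a direction from $W$ lies in $W$. The same holds for $E=\bigcap_{m\neq l}W_m$.

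The matrices $Q=\Gamma\Pi$ and $\tilde Q=\Gamma-Q$ are symmetric, with kernels $W$ and $E$. We first show that the trilinear form

$$\theta(a,b,c)=\langle(\partial_aQ)b,c\rangle$$

is symmetric in all three arguments. It is symmetric in $b$ and $c$. For a section $Y$ of $W$, differentiating $QY=0$ gives

$$(\partial_aQ)Y=-Q\,\partial_aY. \tag{5.1}$$

Hence $\theta(a,b,c)=0$ if $b,c\in W$, and also if $a,b\in W$. So $\theta$ vanishes whenever two of its arguments lie in $W$. In the same way, the form $\tilde\theta$ built from $\tilde Q$ vanishes whenever two of its arguments lie in $E$.

Given three vectors from $E\cup W$, one of $\theta$ and $\tilde\theta$ therefore vanishes on all their permutations. The sum $\theta+\tilde\theta$ is the third derivative of $h^*$, which is symmetric. It follows that $\theta$ is symmetric. Consequently $Q$ is the Jacobian of a smooth map $q:U\to R^J$.

By (4.2), $W$ is involutive and its leaves have zero second fundamental form. They are thus open pieces of affine subspaces. By continuity of $W$, the leaf through $\eta$ is also relatively closed in the convex set $(\eta+W(\eta))\cap U$, and so equals that set. Since $QW=0$, the map $q$ is constant on each leaf.

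Fix $\xi\in U$ and a section $Y$ of $W$. For $\eta$ near $\xi$ and small $t$, we have

$$q(\eta+tY(\eta))=q(\eta). \tag{5.2}$$

Put $\xi_t=\xi+tY(\xi)$, and note that $W(\xi_t)=W(\xi)$ for small $t$. Define $B:E(\xi)\to E(\xi)$ by $Ba=\Pi(\xi)\,\partial_aY(\xi)$. Differentiating (5.2) at $\eta=\xi$ in a direction $a\in E(\xi)$, we get

$$Q(\xi_t)(a+tBa)=\Gamma(\xi)a. \tag{5.3}$$

By (5.1), $\langle\Gamma Ba,c\rangle=-\theta(a,Y,c)$, which is symmetric in $a,c\in E(\xi)$. So $B$ is diagonalizable, with real eigenvalues.

Let $Ba=\beta a$ with $a\neq0$, and put $u=\Gamma(\xi)a$. Multiplying (5.3) by $H(\xi_t)$ gives

$$H(\xi_t)u=(1+t\beta)\,\Pi(\xi_t)a.$$

The vector $u$ is orthogonal to $W(\xi)=W(\xi_t)$, so $\langle u,\Pi(\xi_t)a\rangle=\langle u,a\rangle$. Therefore

$$\langle u,H(\xi_t)u\rangle=(1+t\beta)\langle u,a\rangle \tag{5.4}$$

for small $t$.

Because $\nabla h(S)=R^J$, the left side of (5.4) is defined, analytic and positive for every real $t$. So (5.4) holds for every real $t$, and positivity forces $\beta=0$. Thus $B=0$. Together with (4.2), this shows that $\partial_aY\in W$ for all directions $a$, at every point of $U$.

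Equivalently, every derivative of $\Pi$ annihilates $W$. Let $w\in W(\xi)$ be a fixed vector. Along any segment in $U$ from $\xi$, the vector $p=\Pi w$ satisfies the linear equation $p'=\Pi'p$ and starts at zero. Hence it remains zero, and $W$ is constant on $U$. This is true for each $l$, so the $E_l$ and the $\Pi_l$ are constant as well. □

**Proof of theorem 5.1.** Suppose that (iii) holds. The combinations commute with linear changes of variables and act block by block. In a one-dimensional block, the combination lies between its two arguments. In a block of the second kind, it is an ordinary convex combination in the variable $\nabla h_l(x_l)$. So the inverse image under $\nabla h$ of any product of closed balls is convex for the family. This proves (i), and (i) plainly implies (ii).

Now assume (ii), and let $M_i$ be the matrix $M$ of the $i$th pair. Its number of distinct eigenvalues is the dimension of the span of its powers. By analyticity, this number is maximal on an open set whose complement has measure zero. There is therefore an open ball $U$, regular for every $i$, in which the images of the points of local convexity do not form a null set.

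Condition (4.2) involves only the values of $X$ and $Y$ at the point, since $\Pi_l\partial_XY=-(\partial_X\Pi_l)Y$. It thus amounts to the vanishing of finitely many analytic functions on $U$. By corollary 4.1 these vanish on a set of positive measure, and so they vanish on $U$. By lemma 5.1, all spectral projections of all the $M_i$ are constant on $U$.

Next we show that these projections commute. Choose a set $K$, convex for the family, such that $\Omega=\nabla h(K)$ has interior and lies in $U$. Then $\Omega$ is compact; let $s$ be its support function. Let $\Pi$ be any one of the projections. Each vector $u$ is normal to $\Omega$ at some point, and by lemma 4.1 both $\Pi^Tu$ and $u-\Pi^Tu$ are normal at that same point. Hence

$$s(u)=s(\Pi^Tu)+s(u-\Pi^Tu).$$

The norm $\nu(u)=s(u)+s(-u)$ satisfies the same identity. By lemma A.4, the projections commute.

We thus have a fixed decomposition $R^J=L_1\oplus\cdots\oplus L_r$ into common eigenspaces. For $\xi\in U$, the summands are pairwise $\Gamma(\xi)$-orthogonal, and $M_i(\xi)$ acts on $L_l$ as a scalar $\lambda_{il}(\xi)$. These statements are analytic identities, so they hold for all $\xi\in R^J$.

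Make a linear change of variables that turns the $L_l$ into coordinate subspaces. The Jacobian $\Gamma$ of $\xi\mapsto x$ is then block diagonal on $R^J$. So $x_l$ depends only on $\xi_l$, and $S$ is a product. The Hessians $H$ and $M_iH$ of $h$ and $f_i$ are block diagonal, so these functions are sums over the blocks, with $\nabla^2f_{il}=\lambda_{il}\nabla^2h_l$.

Finally, since $M_i$ is a Jacobian, $(\partial_a\lambda_{il})b=(\partial_b\lambda_{il})a$ for $a,b\in L_l$. If $\dim L_l\geqslant2$, we may take $a$ and $b$ independent, and we conclude that $\lambda_{il}$ is constant. This proves (iii). □

**Corollary 5.1.** *Suppose that the analytic family does not split. Then, for almost every $x\in S$, there is $\delta>0$ such that every neighbourhood of $x$ contains $J+1$ points whose hull has diameter at least $\delta$.*

**Proof.** For almost every $x$ there is $\delta>0$ such that no neighbourhood of $x$ of diameter less than $\delta$ is convex for the family. Take points whose images under $\nabla h$ are the vertices of a small simplex around $\nabla h(x)$. By proposition 3.1, their hull is a neighbourhood of $x$. □

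### 5.2. Two examples: the role of the hypotheses

Surjectivity of $\nabla h$ cannot be dropped, even if the combination is everywhere defined. On $R^2$ let

$$p(x)=x_1+\tfrac12x_2^2,\qquad f=e^{p},\qquad g=e^{2p}.$$

These functions are analytic, and $f$ and $g$ have positive-definite Hessians. We have $\nabla f=e^p(1,x_2)$ and $\nabla g=2e^{2p}(1,x_2)$. The range of $\nabla h$ is the half-plane $\xi_1>0$, and (1.1) always has a unique solution $x$. Moreover, $p(x)$ lies between $p(y)$ and $p(z)$, and $x_2$ lies between $y_2$ and $z_2$. All rectangles in the coordinates $(p,x_2)$ are therefore $f,h$-convex. The pair does not split, because $H^{-1}F$ has distinct eigenvalues and one of its eigenvectors, $(-x_2,1)$, has a varying direction.

Nor can analyticity be weakened to smoothness. On $R^2$ let

$$h_0=\tfrac12\|x\|^2,\qquad f_0=\tfrac12h_0+\varphi(x_1),$$

where $\varphi$ is a nonzero $C^\infty$ function vanishing on $[-1,1]$, with $|\varphi''|\leqslant\frac14$. Let $\psi\neq0$ be a $C^\infty$ function with small Hessian and compact support in the open unit disc. Put $h=h_0+\psi$ and $f=f_0+\frac12\psi$.

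The map $\nabla h$ carries the disc onto itself, and $\nabla f=\frac12\nabla h$ there. So $\Phi$ is the same as for $(f_0,h_0)$, and rectangles in $\xi$ give small convex neighbourhoods of every point. At a point where $\varphi''\neq0$, the eigenspaces are the coordinate axes. A splitting would thus make $h$ separable in $x_1$ and $x_2$, which it is not.

## 6. Distances for which two points generate everything

### 6.1. A condition on the boundary

Let $J\geqslant3$. Near a point at which the eigenvalues are simple, choose smooth nonzero fields $e_l$ with $Fe_l=\lambda_lHe_l$. For distinct $l,k,m$, put

$$\tau_{lkm}=(f'''-\lambda_lh''')(e_l,e_k,e_m),$$

where the third derivatives are taken with respect to $x$.

**Lemma 6.1.** *Let $K$ be $f,h$-convex with nonempty interior. Let $\xi=\nabla h(x)$ be a boundary point of $\Omega=\nabla h(K)$ at which the unit normal is unique and the eigenvalues are simple. Then there are distinct $l,k,m$ such that both $\tau_{lkm}$ and its $x$-derivative in the direction $e_m$ vanish at $x$.*

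**Proof.** The fields $X_k=He_k$ satisfy $MX_k=\lambda_kX_k$, and $M^Te_l=\lambda_le_l$. Take $l$ from lemma 4.2, and let $k,m$ be two other indices. At every boundary point near $\xi$, the normal cone is a ray parallel to $e_l$. Applying (4.1) at each of these points gives $\langle e_l,[X_k,X_m]\rangle=0$.

Differentiating $\Phi(\nabla h(x))=\nabla f(x)$ twice and pairing with $e_l$, we find that

$$\langle e_l,\Phi''(X_k,X_m)\rangle=\tau_{lkm}.$$

Differentiating $MX_m=\lambda_mX_m$ along $X_k$ then gives $\tau_{lkm}=(\lambda_m-\lambda_l)\langle e_l,\partial_{X_k}X_m\rangle$. Hence

$$\langle e_l,[X_k,X_m]\rangle=\left(\frac1{\lambda_m-\lambda_l}-\frac1{\lambda_k-\lambda_l}\right)\tau_{lkm}.$$

The factor is nonzero, so $\tau_{lkm}=0$ on $\partial\Omega$ near $\xi$. The flow of $X_m$ preserves $\partial\Omega$, and in the variable $x$ it is the flow of $e_m$. □

### 6.2. An example: adding one logistic term

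We begin with an explicit pair. Its matrix $M$ can be made uniformly as close as we like to $\frac12I$, the matrix of the ordinary midpoint.

**Proposition 6.1.** *Let $J\geqslant3$, $0<\mu_1<\cdots<\mu_J$ and $\epsilon>0$, with $\mu_J+\epsilon J/4<1$. Let $h(x)=\frac12\|x\|^2$ and*

$$f(x)=\frac12\sum_{j=1}^J\mu_jx_j^2+\epsilon\log\left(1+e^{x_1+\cdots+x_J}\right).$$

*Then the hull of any two distinct points is $R^J$.*

**Proof.** Let $\varphi(t)=\log(1+e^t)$ and $a=(1,\dots,1)^T$. Here $\xi=x$ and

$$M=\operatorname{diag}(\mu)+\epsilon\varphi''(\langle a,x\rangle)\,aa^T.$$

An eigenvector of $M$ orthogonal to $a$ would be an eigenvector of $\operatorname{diag}(\mu)$, which is impossible. In particular, the eigenvalues of $M$ are simple.

Let $K$ be the hull, and let $L\neq\{0\}$ be the subspace parallel to its affine span. By lemma 4.1, $L$ is invariant under $M(x)$ for $x$ in the relative interior of $K$. So $L$ contains an eigenvector, and is not orthogonal to $a$. Then $\varphi''(\langle a,x\rangle)$ takes more than one value on the relative interior, so $L$ is invariant under both $aa^T$ and $\operatorname{diag}(\mu)$. It therefore contains every $\operatorname{diag}(\mu)^ka$, and these vectors span $R^J$. Thus $K$ has interior.

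If $K\neq R^J$, it has a boundary point with a unique unit normal. But

$$\tau_{lkm}=\epsilon\varphi'''(\langle a,x\rangle)\langle a,e_l\rangle\langle a,e_k\rangle\langle a,e_m\rangle,$$

and the only zero of $\varphi'''$ is a simple zero at the origin. So $\tau_{lkm}$ and its derivative along $e_m$ never vanish together, contrary to lemma 6.1. □

### 6.3. The split-feasibility distance with bounds on the pixels

Let $S$ be the box $a_j<x_j<b_j$, $j=1,\dots,J$. As in section 6 of [5], take

$$h(x)=\sum_{j=1}^J\left[(x_j-a_j)\log(x_j-a_j)+(b_j-x_j)\log(b_j-x_j)\right]. \tag{6.1}$$

Let $f(x)=\frac12\langle Fx,x\rangle$; in the split-feasibility problem, $F=\gamma A^TA$. With $\sigma(t)=1/(1+e^{-t})$, we have $\Gamma=\operatorname{diag}(d_j)$, where

$$d_j=\frac{(x_j-a_j)(b_j-x_j)}{b_j-a_j}=(b_j-a_j)\,\sigma'(\xi_j). \tag{6.2}$$

The pair is analytic precisely when $F$ belongs to the open set $\mathcal F$ of symmetric matrices for which $F$ and $4\operatorname{diag}(b-a)^{-1}-F$ are positive definite.

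**Theorem 6.1.** *Let $J\geqslant3$ and fix the box $S$. For every $F\in\mathcal F$ outside the zero set of a certain nonzero polynomial, the hull of any two distinct points of $S$ is $S$.*

We treat separately the sets without interior and those with interior.

**Lemma 6.2.** *For $F\in\mathcal F$ outside finitely many proper linear subspaces of the symmetric matrices, every $f,h$-convex set with more than one point has interior.*

**Proof.** Suppose that $K$ has more than one point but no interior. Let $\xi$ be in the relative interior of $\Omega=\nabla h(K)$, and let $\xi+L$ be the affine span of $\Omega$. Then $L$ is a nonzero proper subspace. By lemma 4.1,

$$\Gamma(\xi+r)L=F^{-1}L \tag{6.3}$$

for small $r\in L$, and by analyticity for all $r\in L$. So $L$ is invariant under the diagonal matrices with entries

$$\varphi_j(r)=\sigma'(\xi_j+r_j)/\sigma'(\xi_j),\qquad r\in L.$$

Put $j$ and $k$ in the same class if $\varphi_j=\varphi_k$ on $L$. The algebra generated by these matrices contains the coordinate projection onto each class. Hence $L$ is the direct sum of its parts supported on the classes.

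Let $j$ and $k$ be in one class, and let $r\in L$. The functions $\sigma'(\xi_j+tr_j)$ and $\sigma'(\xi_k+tr_k)$ of $t$ are proportional. Since $\sigma'(s)\sim e^{-|s|}$ at infinity, $|r_j|=|r_k|$. If this common value is nonzero, both functions have maximum $\sigma'(0)$, so they are equal and $\sigma'(\xi_j)=\sigma'(\xi_k)$.

Each nonzero part of $L$ is thus spanned by one vector whose entries on its class are $\pm1$. This leaves finitely many possibilities for $L$. On each such part, $\Gamma(\xi)$ acts as a multiple of $\operatorname{diag}(b-a)$, so (6.3) gives

$$F\operatorname{diag}(b-a)L\subseteq L.$$

For each $L$ this is a nontrivial linear condition on $F$, because a symmetric matrix can carry a given nonzero vector to any vector. □

**Lemma 6.3.** *Let $\mathcal Z$ be the set of $(x,F)\in S\times\mathcal F$ at which either the eigenvalues are not simple, or the conclusion of lemma 6.1 holds. Then $\mathcal Z$ is semialgebraic, of codimension at least two.*

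**Proof.** All the functions below are semialgebraic, and we use the facts about dimension listed in the appendix. The $\lambda_l$ are the eigenvalues of $G=\Gamma^{1/2}F\Gamma^{1/2}$. Symmetric matrices with a repeated eigenvalue have codimension two, so we need only consider simple eigenvalues.

Write $G=V\operatorname{diag}(\lambda)V^T$, where $V=(v_{jl})$ is orthogonal with columns $v_l$, and take $e_l=\Gamma^{1/2}v_l$. The triples $(x,V,\lambda)$ form a set of the same dimension as $S\times\mathcal F$, and each triple determines $(x,F)$. It suffices to prove the bound for these triples, with $l,k,m$ fixed.

Put

$$c_j=-\frac{d_j'(x_j)}{\sqrt{d_j(x_j)}},\qquad T_{npq}=\sum_{j=1}^Jc_j\,v_{jn}v_{jp}v_{jq}.$$

Since $f'''=0$, we have $\tau_{lkm}=-\lambda_lT_{lkm}$. The function $\sqrt{d_j}$ has a negative second derivative, so $x\mapsto c$ is a diffeomorphism onto an open set.

Let a dot denote the derivative in the direction $e_m$, with $F$ held fixed. We must show that the equations $T_{lkm}=\dot T_{lkm}=0$ define a set of codimension at least two. With $R=\operatorname{diag}(c_jv_{jm})$, we have $\dot G=-\frac12(RG+GR)$. The usual formula for the derivative of an eigenvector gives

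$$\dot v_p=-\frac12\sum_{n\neq p}\rho_{pn}T_{mnp}\,v_n,\qquad \rho_{pn}=\frac{\lambda_p+\lambda_n}{\lambda_p-\lambda_n}. \tag{6.4}$$

So $\dot T_{lkm}$ is a linear combination of $1$ and the $\rho_{pn}=-\rho_{np}$, with coefficients depending only on $(x,V)$. The function $\rho_{lm}$ enters through $\dot v_l$ and $\dot v_m$, and its total coefficient is

$$-\tfrac12\,T_{lmm}\,(T_{kmm}-T_{kll}). \tag{6.5}$$

No other term has a pole along $\lambda_l=\lambda_m$. Where (6.5) is nonzero, $\dot T_{lkm}=0$ is therefore a nontrivial condition on $\lambda$.

It remains to check two statements about the pairs $(c,V)$. The equation $T_{lkm}=0$ must have codimension at least one. Together with the vanishing of (6.5), it must have codimension at least two. With products of vectors taken entry by entry, let

$$\alpha=v_lv_kv_m,\qquad \beta=v_lv_m^2,\qquad \beta'=v_k(v_m^2-v_l^2).$$

Then $T_{lkm}=\langle c,\alpha\rangle$, while the two factors in (6.5) are $\langle c,\beta\rangle$ and $\langle c,\beta'\rangle$. Both statements follow, by counting dimensions of fibres over $V$, from the next two observations.

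First, $\alpha$ is linearly independent of $\beta$, and also of $\beta'$, outside a set of $V$ of codimension at least one. By analyticity, one example in each component of the orthogonal group is enough. Take

$$v_l=\tfrac13(1,2,2),\qquad v_k=\tfrac13(2,1,-2),\qquad v_m=\tfrac13(2,-2,1),$$

extended by zeros, with coordinate vectors for the other columns. Then $\alpha$, $\beta$ and $\beta'$ are nonzero multiples of $(1,-1,-1)$, $(2,4,1)$ and $(1,0,1)$. Changing the sign of a column gives an example in the other component.

Second, the set where $\alpha=0$ has codimension at least two. On it we have $v_{1p}=v_{2q}=0$ for some $p$ and $q$. The first equation is a nontrivial condition on the first row of $V$. Given that row, the second equation is a nontrivial condition on the second row, unless the first row is plus or minus the $q$th coordinate vector. That exception has codimension $J-1\geqslant2$. □

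**Proof of theorem 6.1.** For $F\in\mathcal F$, let $\mathcal Z_F=\{x\,|\,(x,F)\in\mathcal Z\}$. By lemma 6.3, the matrices $F$ with $\dim\mathcal Z_F\geqslant J-1$ form a semialgebraic set of positive codimension. This set and the subspaces in lemma 6.2 lie in the zero set of a nonzero polynomial. Take $F$ outside that zero set.

Let $K$ be the hull of two distinct points. By lemma 6.2, $\Omega=\nabla h(K)$ has interior. Suppose that $\Omega\neq R^J$. By lemma A.2, its boundary points with a unique unit normal have positive $(J-1)$-dimensional measure. By lemma 6.1, they all belong to $\nabla h(\mathcal Z_F)$. That set is a finite union of manifolds of dimension at most $J-2$, a contradiction. Hence $K=S$. □

## 7. Relaxation with delays

In asynchronous algorithms, such as those of Elsner *et al* [9], the current iterate is averaged with the image of an older iterate under some operator. When the operator is the identity, the $f,h$-version of such a scheme is

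$$x^{k+1}=C(x^{k-r_k},x^k),\qquad 0\leqslant r_k\leqslant k,\quad k=1,2,\dots. \tag{7.1}$$

For an ordinary convex combination, with fixed weight in $(0,1)$, the sequence converges whenever the delays $r_k$ are bounded. For the pairs of section 6 it need not.

**Corollary 7.1.** *Let $(f,h)$ be an admissible pair for which the hull of any two distinct points is $S$. Let $x^0\neq x^1$ be points of $S$, and let $O_1,\dots,O_N$ be nonempty open subsets of $S$. There is a bounded sequence of delays for which (7.1) visits every $O_n$ infinitely often.*

**Proof.** For fixed $y$, the iteration $z^{k+1}=C(y,z^k)$ converges to $y$. Indeed, (2.1) with $w=y$ gives

$$D_h(y,z^{k+1})\leqslant D_h(y,z^k)-D_f(y,z^k),$$

so the $z^k$ stay in a compact subset of $S$ and $D_f(y,z^k)\to0$.

For $y\neq z$, call a finite sequence that begins with $y,z$ and obeys (7.1) a *run*. Let $K$ be the set of $w\in S$ such that every run can be extended to end arbitrarily near $w$. This set is closed in $S$, and we have just seen that it contains $y$ and $z$. If $w,w'\in K$, we can extend a run to end near $w$, then extend it to end near $w'$, and then combine these two terms. So $C(w,w')\in K$. It follows that $K=S$.

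Fix disjoint closed balls $B_1,B_2\subseteq S$. From each pair $(y,z)\in B_1\times B_2$ there is a run that visits every $O_n$, visits the interior of $B_1$ and ends in the interior of $B_2$. By continuity, the same delays serve for all nearby pairs. By compactness, the runs can be chosen with bounded length.

Begin with a run of this kind from $(x^0,x^1)$. Start each subsequent run from a term of the preceding run that lies in $B_1$, together with its last term. No step refers back beyond the preceding run, so the delays are bounded. □

This does not affect the convergence theorems in [5], where every operator is applied to the current iterate.

## 8. Summary

The generalized convex combination behaves like an average in one respect, the Pythagorean identity, and that is what the convergence of the MSGP algorithm requires. We have asked whether it also behaves like an average geometrically.

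For analytic pairs, in the sense of definition 2.1, small sets have small hulls exactly when the distances are assembled from one-dimensional and proportional blocks. Otherwise local convexity fails at almost every point. In dimension at least three, the Fermi–Dirac function and almost any strictly dominated positive-definite quadratic leave no convex sets except the empty set, single points and the whole box. For these distances, no further closed constraint is automatically preserved by relaxation, and bounded delays can destroy convergence.

Our proofs of density use three distinct eigenvectors. We have not decided whether a single smooth pair in the plane can have the same property.

## Appendix. Some standard facts

**Lemma A.1.** *For an admissible pair and $w\in S$, the sets $\{y\in S\,|\,D_h(w,y)\leqslant r\}$ are compact.*

**Proof.** Let $B\subseteq S$ be a closed ball with centre $w$ and radius $\delta$. Applying the gradient inequality at $y$ to the points of $B$ gives

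$$D_h(w,y)\geqslant\delta\|\nabla h(y)\|+h(w)-\max_Bh. \tag{A.1}$$

The claim follows because $\nabla h$ is a homeomorphism onto $R^J$. □

**Lemma A.2.** *Let $\Omega\neq R^J$ be a closed convex set with interior. The boundary points with a unique unit normal have positive $(J-1)$-dimensional measure. At any boundary point $\xi$, the normal cone is the closed convex cone generated by the limits of unit normals at such points tending to $\xi$.*

The first statement holds because the boundary is locally the graph of a convex function, which is differentiable almost everywhere [16, theorem 25.5]. The second is [16, theorem 25.6], applied to the gauge of $\Omega$ about an interior point.

The next lemma is a form of Nagumo's theorem [15].

**Lemma A.3.** *Let $\Omega$ be closed and convex. Let $Z$ be a smooth field on an open set $U$, with $\langle u,Z(\xi)\rangle\leqslant0$ for all $\xi\in\Omega\cap U$ and $u\in\mathcal N(\xi)$. Then a forward integral curve of $Z$ in $U$ that starts in $\Omega$ remains in $\Omega$.*

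**Proof.** It suffices to argue near a time at which the curve $\sigma$ is in $\Omega$. Let $\pi(t)$ be the point of $\Omega$ nearest to $\sigma(t)$. Then $\pi(t)\in U$ and, with $\kappa$ a local Lipschitz constant for $Z$,

$$\frac{\mathrm d}{\mathrm dt}\tfrac12\|\sigma-\pi\|^2=\langle\sigma-\pi,Z(\sigma)\rangle\leqslant\langle\sigma-\pi,Z(\sigma)-Z(\pi)\rangle\leqslant\kappa\|\sigma-\pi\|^2.$$

Now apply Gronwall's inequality. □

The following is due to Cunningham [8].

**Lemma A.4.** *Let $\nu$ be a norm. Any two linear projections $P$ that satisfy $\nu(u)=\nu(Pu)+\nu(u-Pu)$ for all $u$ commute.*

**Proof.** Let $P$ and $Q$ be two such projections, and let $Qu=u$. Splitting $u$ by $P$, and then each part by $Q$, gives

$$\nu(u)=\nu(QPu)+\nu(u-QPu)+2\nu(Pu-QPu).$$

By the triangle inequality, $Pu=QPu$. So $P$ preserves the range of $Q$ and, likewise, the range of $I-Q$. □

Finally, we have used these facts about semialgebraic sets [3]:

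(1) such a set is a finite union of smooth manifolds, and its dimension is the largest of their dimensions;

(2) a semialgebraic map does not increase dimension;

(3) a semialgebraic subset of a Euclidean space that has positive codimension lies in the zero set of a nonzero polynomial;

(4) under a projection, the base points whose fibres have dimension $e$ form a semialgebraic set $B_e$, and the part of the set lying over $B_e$ has dimension $\dim B_e+e$.
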